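# Warm-Start Actor-Critic: From the Initial Gap to a Sharp Sample Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good a pretrained policy must be to make online reinforcement learning (RL) tractable. Suppose that the Critic's $d$ linear features are only known to represent the optimal $Q$-function. Suppose also that policy iteration, viewed as Newton's method, has a remainder of order $1+q$ with constant $\kappa$. We show that a $\Delta$-optimal warm start replaces $d$ in the exponent of the sample complexity by
$$d_{\rm w}=d\cdot\min\Big\{1,\frac{\kappa\Delta^q}{1-\gamma}\Big\}^{2/(1+q)} .$$
When $d_{\rm w}/d$ is below a constant, an online Actor-Critic algorithm reaches any accuracy with $\mathrm{poly}\cdot(d/d_{\rm w})^{O(d_{\rm w})}$ samples. It needs no simulator, coverage or Bellman completeness. Conversely, every algorithm needs $\exp(\Omega(d_{\rm w}+\sqrt{d_{\rm w}}\log d))$ samples to reach the gap $\Delta/2$, even with a simulator. Polynomial sample complexity is therefore possible exactly when $d_{\rm w}=O(1)$. In the quadratic case this means $\Delta=O((1-\gamma)/(\kappa d))$. Below a small constant multiple of this radius our algorithm also runs in polynomial time. The polynomial sample bound extends to nonlinear Critics of bounded eluder dimension.

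## 1. Introduction

Many RL systems are trained in two stages: a policy is fitted offline and then improved by interaction. The second stage sometimes makes rapid progress and sometimes makes none. Bertsekas (2022) explains the successes by the classical fact that policy iteration is Newton's method (Puterman & Brumelle, 1979), which is very fast from a good initial point.

Wang, Lin & Zhang (2023) brought this explanation to the Actor-Critic (A-C) method with a linear Critic. Under a Hölder condition on the Jacobian, they bound the sub-optimality gap by a superlinear term plus a bias term. Their Critic analysis assumes that the features are closed under Bellman backups and are well excited by the policies visited. They leave three matters open: the structure of the bias, the sample complexity, and nonlinear Critics.

Whether a warm start can turn an intractable problem into a tractable one is best tested without closure or excitation. If only $Q^*$ is linear, learning from scratch takes exponentially many samples (Weisz et al., 2021; Wang, Wang & Kakade, 2021). We therefore ask:

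> *How many online samples does a warm start of a given quality save, and at what quality does learning become tractable?*

The answer has two parts.

**(1) We give an online A-C algorithm whose bias vanishes as it learns.** The $Q$-function of the current policy need not be representable, but its distance from the Critic class is at most the policy's own gap. Each Newton step thus reduces the bias of the next. To use this online, we build Critics that certify where they are accurate, and that can spend more samples to amplify their bias less. The Actor falls back on the warm start outside the certified region. Superlinear convergence keeps the cost of exploration polynomial in the inverse accuracy (Theorem 4.2).

**(2) We prove a lower bound for all algorithms.** It matches the exponent of the upper bound up to the factor $\log(d/d_{\rm w})$ (Theorem 4.3). It locates the largest warm-start gap that permits polynomial learning up to a constant factor (Corollary 4.4). Beyond that gap, stagnation cannot be cured by a better algorithm.

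*Table 1. Comparison with the closest results.*

| Paper | Represented by the Critic | Warm start | Conclusion |
|---|---|---|---|
| Wang, Lin & Zhang (2023) | Bellman backups | yes | gap in terms of the bias |
| Weisz et al. (2022) | every $Q^\pi$ | no | polynomial, with a simulator |
| Weisz et al. (2021); Wang, Wang & Kakade (2021) | $Q^*$ only | no | exponential lower bounds |
| **This work** | $Q^*$ only | yes | sharp threshold, online |

**Related Work. (Warm-Start RL)** Xie et al. (2021) prove that a covering reference policy gives limited worst-case savings in tabular MDPs. Li & Zhang (2026) show that a pretrained $Q$-function need not improve the polynomial minimax rate in linear models. Positive results use coverage together with completeness or a regression oracle (Song et al., 2023; Uchendu et al., 2023), or expert queries together with state resets (Amortila et al., 2022). We know of no earlier result that determines tractability from the gap of the initial policy.

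**(Realizability of $Q^*$)** A linear fit can amplify a uniform bias by $\sqrt d$, and nearly orthogonal features make this costly to avoid (Du et al., 2020; Lattimore et al., 2020). Our hard instance is a slowed-down, discounted relative of the "leaking complete graph" of Wang, Wang & Kakade (2021), which builds on Weisz et al. (2021). The new ingredient is a pair of transition speeds, which lets us control the warm start and the Newton remainder together.

**(Curvature and margins)** Conditions under which a greedy policy loses less than its Critic's error appear in Farahmand (2011), Hu et al. (2021) and Duan & Wainwright (2024). The last paper also notes the link to Newton's method and the value of a good pilot estimate. These works turn accurate value estimates into fast rates. Our difficulty is to obtain accurate estimates at all.

**(Techniques)** Exploration through known states goes back to Kearns & Singh (2002). Growing lists of roll-in distributions come from Du et al. (2019), and confident policy iteration with a simulator from Yin et al. (2022) and Weisz et al. (2022). We also use the tensor-power device of Barvinok (2014) and a determinant argument from optimal design (Khachiyan, 1996).

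## 2. Background

**Markov Decision Processes.** The state space $\mathcal S$ is countable. The action space $\mathcal A$ is a compact metric space, possibly finite. Rewards lie in $[-1,1]$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We write $x=(s,a)$ for a state-action pair and $P(\cdot|x)$ for its transition law.

Learning is *online*. At each step the learner either acts at the current state or restarts from the initial distribution $\rho_0$. We treat a restart as an extra pair $\bot$ with $P(\cdot|\bot)=\rho_0$.

**Value Functions.** A policy chooses actions from the history of states and actions. Let $v^\pi$ be its value function, and let $Q^\pi(x)$ be the value of playing $x$ and then starting $\pi$. Put $\mathrm{gap}(s,a)=v^*(s)-Q^*(s,a)$. Telescoping gives
$$v^*(s)-v^\pi(s)=\mathbf E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathrm{gap}(s_t,a_t)\,\Big|\,s_0=s\Big].\tag{1}$$
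Define the *bias* of $\pi$ by
$$\mathcal B^\pi(x)=\mathbf E_{s'\sim P(\cdot|x)}[v^*(s')-v^\pi(s')].$$
Then $Q^*-Q^\pi=\gamma\mathcal B^\pi$. We call $\pi$ *$\varepsilon$-optimal* if $\mathcal B^\pi(\bot)\le\varepsilon$. We write $\|g\|_{2p,\nu}=(\mathbf E_\nu |g|^{2p})^{1/(2p)}$.

**Critic Class.** The class $\mathcal F$ consists of functions on $\mathcal S\times\mathcal A$ that are continuous in the action and bounded by $R\ge2$. The *linear class* is $\{\omega^\top\phi:\|\omega\|_2\le R\}$, where $\phi(x)\in\mathbb R^d$ and $\|\phi(x)\|_2\le1$.

**Assumption 2.1 (Realizability).** $Q^*\in\mathcal F$.

**Assumption 2.2 (Warm start).** The learner can run a stationary policy $\pi_0$ with $\|v^*-v^{\pi_0}\|_\infty\le\Delta\le1$.

Throughout, $0<\varepsilon<\Delta$.

### 2.1 The Remainder of Newton's Method

Let $\pi_f$ be greedy for $f$. The linearization of the Bellman operator $T$ at $f$ is the evaluation operator $T^{\pi_f}$. Its remainder at the solution is
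$$(TQ^*-T^{\pi_f}Q^*)(x)=\gamma\,\mathbf E_{s'\sim P(\cdot|x)}\,\mathrm{gap}(s',\pi_f(s')).$$
Define
$$\ell(s,\eta)=\sup\Big\{\mathrm{gap}(s,a):\ f\in\mathcal F,\ \max_b|f(s,b)-Q^*(s,b)|\le\eta,\ a\in\arg\max f(s,\cdot)\Big\}.$$
If $a$ is greedy for $f=Q^*+g$ and $a^*$ is optimal, then
$$\mathrm{gap}(s,a)\le g(s,a)-g(s,a^*).\tag{2}$$
So $\ell(s,\eta)\le2\eta$ always holds. We ask for a remainder of higher order.

**Assumption 2.3 (Newton remainder).** There are $q\in(0,1]$ and $\kappa>0$ such that
$$\mathbf E_{s'\sim P(\cdot|x)}\,\ell(s',\eta)\le\kappa\,\eta^{1+q}$$
for all $\eta>0$ and all $x$, including $x=\bot$.

This plays the role of Assumption 4.2 in Wang, Lin & Zhang (2023). It holds in two standard settings.

- *Margins.* Suppose that under each $P(\cdot|x)$, the probability that the next state has an action with gap in $(0,t]$ is at most $\kappa_0t^q$. Then (2) gives $\kappa=2^{1+q}\kappa_0$.
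- *Continuous control.* Let $\mathcal A$ be a Euclidean unit ball, let each $f(s,\cdot)$ be a polynomial of degree at most $L$, and suppose $\mathrm{gap}(s,a)\ge\mu\|a-\pi^*(s)\|^2$. Such a polynomial $g$ satisfies $\max\|\nabla g\|\le L^2\max|g|$ on the ball (Kellogg, 1928). Hence (2) gives $\mathrm{gap}\le L^2\eta\sqrt{\mathrm{gap}/\mu}$, so $q=1$ and $\kappa=L^4/\mu$. No regularity of the dynamics is required.

The learner knows $\mathcal F,\gamma,\Delta,\kappa$ and $q$. Set
$$\chi=(\kappa H\Delta^q)^{2/(1+q)},\qquad d_{\rm w}=d\min\{1,\chi\}.$$
Let $N^*$ be the least number of steps in which some learner returns an $\varepsilon$-optimal policy with probability at least $0.9$, on every instance with a linear class that satisfies Assumptions 2.1–2.3. The constants $c,C>0$ depend only on $q$ and may change from line to line.

### 2.2 An Illustration of Bias Propagation

The following calculation is only a guide. Rollouts of a $\beta$-optimal policy estimate $Q^*$ with bias at most $\beta$. A linear fit turns this into a uniform error of about $\sqrt d\,\beta$. The greedy policy then has gap about $\kappa H(\sqrt d\,\beta)^{1+q}$. Starting from $\beta=\Delta$, this recursion contracts precisely when $\chi d<1$.

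Two things are missing. An online learner cannot obtain a uniform fit, because it cannot choose which states to query. Also, the failure of one recursion says nothing about other algorithms. Sections 3 and 4.1 address the first point, and Section 4.2 the second.

## 3. Certification of Approximation Errors

A *sampler* $\nu$ is a procedure that restarts the environment, interacts with it, and stops at a state $s$ having selected an action $a$ that it has not yet played. We also write $\nu$ for the law of $(s,a)$. The selected action is always a function of $s$, so $\nu$ has countable support.

### 3.1 Error in the Critic Update

**Definition 3.1.** A *certifying Critic* with tolerance $\beta$, order $p$, amplification $\tau$ and capacity $n$ keeps a list $\mathcal L$ of samplers, initially empty, and a set $\mathcal C$ of *certified* pairs. It has two operations.

- $\mathrm{Append}(\nu)$ adds $\nu$ to $\mathcal L$ and updates $\mathcal C$.
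- $\mathrm{Fit}(\pi)$ returns some $f\in\mathcal F$ and changes neither $\mathcal L$ nor $\mathcal C$.

Each call draws at most $M$ times from each sampler, and follows each draw by a rollout of at most $m=\lceil H\log(H/\beta)\rceil$ steps. Each call has an associated event, of conditional probability at least $1-\delta$, on which we call it *accurate*. As long as all calls are accurate, the following hold.

- **(C1)** If $\|\mathcal B^\pi\|_{2p,\nu}\le\beta$ for all $\nu\in\mathcal L$, then $f=\mathrm{Fit}(\pi)$ satisfies $|f-Q^*|\le\tau\beta$ on $\mathcal C$.
- **(C2)** If each appended sampler is supported outside the set $\mathcal C$ in force just before it is appended, then fewer than $n$ samplers are ever appended.

Recall the *eluder dimension* of $\mathcal F$ at scale $\beta$ (Russo & Van Roy, 2013). It is the greatest length of a sequence $x_1,x_2,\dots$ for which there are $\beta'\ge\beta$ and $g_j\in\mathcal F-\mathcal F$ with $\sum_{i<j}g_j(x_i)^2\le\beta'^2<g_j(x_j)^2$ for all $j$. Put $d_{\mathcal F}=d$ for the linear class and $d_{\mathcal F}=\log(2|\mathcal F|)$ for a finite class.

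**Proposition 3.2 (Error in the Critic Update).** *Suppose Assumption 2.1 holds and $0<\beta\le1$. Certifying Critics exist with $M\le(81^pnHR/\beta)^C d_{\mathcal F}\log(2/\delta)$ and the following parameters.*

*(a) For the linear class: $p=1$, $\tau=13\sqrt d$ and $n=\lfloor2d\log(2R/\beta)\rfloor+1$. Here $\mathrm{Fit}$ is a least-squares problem, and $\mathcal C$ is defined by an ellipsoid in feature space.*

*(b) For the linear class and any integer $1\le p\le d$: $\tau=400\sqrt{d/p}$ and $n=\lfloor2pD\log(2R/\beta)\rfloor+1$, where $D=\binom{d+p-1}{p}\le(2ed/p)^p$.*

*(c) For a finite class whose eluder dimension at scale $\beta$ is at most the positive integer $d_E$: $p=1$, $\tau=32\sqrt{d_E}$ and $n=3d_E$.*

Part (b) reduces the amplification by a factor $\sqrt p$ at a cost exponential in $p$. This cost multiplies only a fixed power of $1/\beta$. The proof is in Appendix A.

### 3.2 Error in the Actor Update

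Call a state $s$ *certified* if $(s,a)\in\mathcal C$ for every $a$. The Actor $\pi[f,\mathcal C]$ plays greedily for $f$ until the first time $\zeta\ge0$ at which the state is uncertified. From then on it follows $\pi_0$ forever.

An *escape trial* from a sampler $\nu$ runs $\nu$, plays the selected action, and then repeats the following.

1. If the current state $s$ is uncertified, select by a fixed rule an action $a$ with $(s,a)\notin\mathcal C$, and stop with success.
2. Otherwise stop with failure with probability $1-\gamma$, and play the greedy action with probability $\gamma$.

The success probability is $\mathrm{esc}(\nu)=\mathbf E\gamma^\zeta$. In expectation the trial takes at most $H$ steps beyond those of $\nu$.

**Proposition 3.3 (Error in the Actor Update).** *Suppose Assumptions 2.2 and 2.3 hold, $f\in\mathcal F$, and $|f-Q^*|\le\eta$ on $\mathcal C$. Let $\nu$ be a sampler or the point mass at $\bot$. Then $\pi=\pi[f,\mathcal C]$ satisfies, for every $p\ge1$,*
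$$\|\mathcal B^\pi\|_{2p,\nu}\le\kappa H\eta^{1+q}+\Delta\,\mathrm{esc}(\nu)^{1/(2p)}.$$

The warm start thus has a second use: an escape costs at most $\Delta$, where it could otherwise cost $2H$. The proof is in Appendix B.

## 4. The Impact of the Warm Start on the Sample Complexity

**Actor-Critic as a Tower of Newton Steps.** Define
$$y_0=1,\qquad y_k=\tfrac12\,y_{k-1}^{1+q/2},\qquad \beta_k=\Delta y_k .$$
Let $K$ be the first index with $\beta_K\le\varepsilon$. Then $K\le C\log\log(4/\varepsilon)$.

Level $k\in\{1,\dots,K\}$ owns a certifying Critic with tolerance $\beta_{k-1}$, parameters $p_k,\tau_k,n_k$, list $\mathcal L_k$ and certified set $\mathcal C_k$. Put
$$\mathcal L_{K+1}=(\bot),\qquad p_{K+1}=1,\qquad u_k=(y_k/2)^{2p_{k+1}}.$$

> **Algorithm 1.** A *pass* performs the following for $k=1,\dots,K$ in order.
>
> 1. *Critic update:* $f_k=\mathrm{Fit}_k(\pi_{k-1})$.
> 2. *Actor update:* $\pi_k=\pi[f_k,\mathcal C_k]$.
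> 3. *Test:* for each $\nu\in\mathcal L_{k+1}$, estimate $\mathrm{esc}(\nu)$ for $\pi_k$ to within $u_k/4$ by independent trials. If an estimate exceeds $u_k/2$, form the sampler that repeats this trial until it succeeds, with $f_k$ and $\mathcal C_k$ frozen. Append it to $\mathcal L_k$ and begin a new pass.
>
> Return $\pi_K$ when a pass finishes without an append.

Samplers are built from the top level down, while policies are fitted from the bottom level up. Rejection sampling is nested $K$ deep, so its cost is governed by $U=\prod_{k=1}^K(4/u_k)$.

**Proposition 4.1 (Upper Bound on the Bias).** *Suppose Assumptions 2.1–2.3 hold and*
$$16\,\chi\,\tau_k^2\,y_{k-1}^{q/2}\le1\qquad(1\le k\le K).\tag{3}$$
*Let $n=\max_kn_k$, and let $M$ be the largest batch size when $\delta=1/(60K^2n^2)$. With probability at least $0.9$, Algorithm 1 stops within $(KnMHU/\varepsilon)^C$ steps, and its last pass satisfies*
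$$\|\mathcal B^{\pi_k}\|_{2p_{k+1},\nu}\le\beta_k\qquad\text{for all }0\le k\le K\text{ and }\nu\in\mathcal L_{k+1}.\tag{4}$$
*In particular, $\pi_K$ is $\varepsilon$-optimal.*

The proof is in Appendix C.

### 4.1 Upper Bound on the Sample Complexity

**Theorem 4.2.** *Suppose Assumptions 2.1–2.3 hold. In each case below, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $0.9$.*

*(a) If the class is linear and $\chi d\le c$, it takes at most $(dHR/\varepsilon)^C$ steps. For finite $\mathcal A$, its running time is polynomial in $d,H,R,1/\varepsilon$ and $|\mathcal A|$.*

*(b) If the class is linear and $\chi\le c$, it takes at most*
$$(dHR/\varepsilon)^C\,(d/d_{\rm w})^{C d_{\rm w}}\quad\text{steps.}$$

*(c) If the class is finite, its eluder dimension at scale $\varepsilon$ is at most $d_E$, and $\chi d_E\le c$, it takes at most $(d_EHR\log(2|\mathcal F|)/\varepsilon)^C$ steps.*

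None of these sample bounds depends on the number of states or actions. The proof is in Appendix D.

**Absence of an Error Floor.** The accuracy $\varepsilon$ is arbitrary, although the $Q$-function of every policy that the algorithm evaluates may lie outside $\mathcal F$. By (4), the bias itself converges superlinearly.

**Superlinear Convergence Pays for Exploration.** The numbers $\log(1/y_k)$ grow geometrically, so the last level dominates $\log U$. With the linear schedule $y_k=2^{-k}$, our bound would be of order $\exp(C\log^2(1/\varepsilon))$.

*Remark.* For every $\chi$, $N^*\le(HR/\varepsilon)^{Cd}$. Take an $\varepsilon/(4H)$-net of the linear class. By (1) and (2), one of its greedy policies is $\varepsilon/2$-optimal. It then suffices to evaluate them all to within $\varepsilon/4$ and return the best.

### 4.2 Lower Bound on the Sample Complexity

**Theorem 4.3.** *Let $d\ge20$, $\kappa\ge16$, $\Delta\le2^{-16}$ and $\varepsilon\le\Delta/2$. There is a family of finite MDPs satisfying Assumptions 2.1–2.3 for a linear class, with common transitions, features and warm start, for which the following holds. Any learner that returns an $\varepsilon$-optimal policy with probability at least $1/2$ on each of them must, in the worst case, use at least*
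$$\tfrac14\max\Big\{e^{c\,d_{\rm w}},\ d^{\,c\sqrt{d_{\rm w}}}\Big\}-2$$
*samples. This remains true if the learner may query arbitrary state-action pairs.*

The proof is in Appendix E. Together, the two theorems give the threshold.

**Corollary 4.4 (Sharp Threshold).** *Fix $q$. Let $d\to\infty$, with parameters in the range of Theorem 4.3 and with $H,R,1/\varepsilon\le d^{O(1)}$. Then*
$$N^*\le d^{O(1)}\quad\Longleftrightarrow\quad d_{\rm w}=O(1)\quad\Longleftrightarrow\quad\Delta=O\Big(\big(\tfrac{1-\gamma}{\kappa}\big)^{1/q}\,d^{-\frac{1+q}{2q}}\Big).$$

*Proof.* If $d_{\rm w}$ is bounded, Theorem 4.2(b) applies for large $d$. Its last factor is $d^{O(1)}$ because $t^{-t}\le e^{1/e}$ for $t>0$. If $d_{\rm w}$ is unbounded, so is the exponent in $d^{c\sqrt{d_{\rm w}}}$. The second equivalence is the definition of $d_{\rm w}$. ∎

**Stagnation.** For $q=1$ and $\kappa H\Delta\le1$, we have $d_{\rm w}=\kappa H\Delta d$. Up to the logarithmic factor, halving the offline gap halves the exponent of the online cost. On the hard instances, one step of *exact* policy iteration from $\pi_0$ gives the optimal policy. So a policy can lie inside the basin of Newton's method and still be intractable to improve from samples.

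**Each Hypothesis Is Needed.** Theorem 4.3 gives a lower bound of $e^{\Omega(d)}$ in each of the following situations.

- *No warm start.* Take $\Delta=2^{-16}$, so that $d_{\rm w}\ge2^{-16}d$. The savings in Theorem 4.2(a) are therefore exponential.
- *No bound on the remainder.* For any $\Delta\le2^{-16}$, however small, take $\kappa$ large enough that $\chi\ge1$.
- *A warm start that is good only from $\rho_0$.* Take $\Delta=2^{-16}$, and add an absorbing state with zero rewards and features. Start there with probability $1-\mu$. The gap of $\pi_0$ from $\rho_0$ is at most $\mu\Delta$, which is arbitrarily small, and reaching $\mu\Delta/2$ is as hard as before.

## 5. Conclusion

When only $Q^*$ is representable, the value of a warm start is measured by one number, $d_{\rm w}$. Online learning is polynomial exactly when this number is bounded. A least-squares Actor-Critic method already attains the best possible radius up to a constant.

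Three questions remain.

1. The exponents in our two bounds differ by a factor $\log(d/d_{\rm w})$. The same factor separates the classical bounds on the number of nearly orthogonal vectors (Alon, 2009).
2. Our hard instances have large action sets, like those they build on. The threshold could be larger when actions are few.
3. We have not optimized the polynomial factors, and we claim computational efficiency only for the least-squares Critic.

# Appendix

## A. Proof of Proposition 3.2

Let $\mathcal G=\mathcal F-\mathcal F$. In every construction, $\mathrm{Append}(\nu)$ stores $M$ draws from $\nu$. The call $\mathrm{Fit}(\pi)$ takes $M$ fresh draws $x$ from each $\nu\in\mathcal L$. After each draw it plays $x$, follows $\pi$, and records the $m$-step discounted return $Y$.

We have $|Y|\le H$. The function $\bar Y(x)=\mathbf E[Y|x]$ is within $\gamma^mH\le\beta$ of $Q^\pi(x)$. So the hypothesis of (C1) gives
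$$\|Q^*-\bar Y\|_{2p,\nu}\le2\beta\qquad(\nu\in\mathcal L).\tag{5}$$

We use one concentration bound. Consider a statistic indexed by $(f,g)\in\mathcal F\times\mathcal G$ that is bounded by $b$ and $L$-Lipschitz in $(f,g)$ for the supremum norm. By Hoeffding's inequality and a union bound over a net,
$$M\ge C(b/a)^2\big(d_{\mathcal F}\log(2+RL/a)+\log(2n/\delta)\big)$$
draws estimate its mean to within $a$ with probability at least $1-\delta$. This holds simultaneously for all $(f,g)$ and for up to $n$ samplers. In each use below, $b$, $L$ and $1/a$ are at most $(81^pnHR/\beta)^C$, which gives the stated batch size.

### A.1 The least-squares Critic: part (a)

**Construction.** Start from $\Lambda=\lambda I$ with $\lambda=(\beta/2R)^2$. The call $\mathrm{Append}(\nu_i)$ computes the empirical mean $\hat\Sigma_i$ of $\phi\phi^\top$ and sets
$$\Lambda\leftarrow\frac{d\Lambda+\hat\Sigma_i}{d+1}.$$
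It is accurate if the mean of $g^2$ is estimated to within $\beta^2$ for all $g\in\mathcal G$. The certified set is
$$\mathcal C=\{x:\phi(x)^\top\Lambda^{-1}\phi(x)\le7d\}.$$
At all times $\Lambda=w_0\lambda I+\sum_{i\ge1}w_i\hat\Sigma_i$, with nonnegative weights that sum to one. In particular $\Lambda\preceq I$.

The call $\mathrm{Fit}$ minimizes $\sum_{i\ge1}w_i\hat{\mathbf E}_{\nu_i}(f-Y)^2$ over $f\in\mathcal F$, up to an additive error $\beta^2$. It is accurate if every mean of $(f-Y)^2$ is estimated to within $\beta^2$.

**Proof of (C1).** Write $\|g\|_w^2=\sum_{i\ge1}w_i\mathbf E_{\nu_i}g^2$. The quantities $\mathbf E(f-Y)^2$ and $\mathbf E(f-\bar Y)^2$ differ by a term that does not depend on $f$. Hence, by (5), the fitted function satisfies
$$\|f-\bar Y\|_w^2\le\|Q^*-\bar Y\|_w^2+3\beta^2\le7\beta^2.$$
Write $f-Q^*=\theta^\top\phi$ with $\|\theta\|\le2R$. Then $\|\theta^\top\phi\|_w^2\le(\sqrt7+2)^2\beta^2\le22\beta^2$. The accuracy of the appends and $\lambda\|\theta\|^2\le\beta^2$ give $\theta^\top\Lambda\theta\le23\beta^2$. On $\mathcal C$, Cauchy–Schwarz yields $|\theta^\top\phi|^2\le161d\beta^2\le(13\sqrt d\,\beta)^2$.

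**Proof of (C2).** For $\Lambda\succ0$ and $\Sigma\succeq0$ in any dimension $D$,
$$\frac{\det\big((D\Lambda+\Sigma)/(D+1)\big)}{\det\Lambda}\ \ge\ e^{-1}\Big(1+\frac{\operatorname{tr}(\Lambda^{-1}\Sigma)}{D}\Big).\tag{6}$$
This follows from $(D/(D+1))^D\ge e^{-1}$ and from $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$.

If $\nu_i$ is supported outside $\mathcal C$, then $\operatorname{tr}(\Lambda^{-1}\hat\Sigma_i)>7d$. So each append multiplies $\det\Lambda$ by at least $8/e>e$. The determinant starts at $\lambda^d$ and never exceeds $1$. Hence there are at most $d\log(1/\lambda)<n$ appends. ∎

### A.2 The clipped-moment Critic: parts (b) and (c)

**Construction.** Put $\Gamma=9(4n)^{1/(2p)}$. For $f\in\mathcal F$ and $g\in\mathcal G$, define
$$c_g=\min\{|g|/\beta,\Gamma\},\qquad h_g=\operatorname{sign}(g)\,c_g^{2p-1},\qquad W_{f,g}=\frac{(f-Y)h_g}{\beta}-\frac{c_g^{2p}}4 .$$
An append is accurate if the stored draws estimate every mean of $c_g^{2p}$ to within $1$. Using these stored draws, set
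$$\mathcal G_{\mathcal L}=\{g\in\mathcal G:\hat{\mathbf E}_\nu c_g^{2p}\le64^p+5\text{ for all }\nu\in\mathcal L\},$$
$$\mathcal C=\{x:|g(x)|\le\tau\beta\text{ for all }g\in\mathcal G_{\mathcal L}\}.$$

Using its fresh draws, $\mathrm{Fit}$ returns any $f\in\mathcal F$ such that
$$\hat{\mathbf E}_\nu W_{f,g}\le64^p/4+1\qquad\text{for all }g\in\mathcal G\text{ and }\nu\in\mathcal L.\tag{7}$$
If there is none, it returns an arbitrary member of $\mathcal F$. The call is accurate if every mean of $W_{f,g}$ is estimated to within $1$.

**Proof of (C1).** For $a,b\ge0$ we have $ab^{2p-1}\le b^{2p}/4+4^{2p-1}a^{2p}$, as one sees by separating the cases $a\le b/4$ and $a>b/4$. With (5), this gives
$$\mathbf E_\nu\big|(Q^*-\bar Y)h_g\big|/\beta\ \le\ \tfrac14\mathbf E_\nu c_g^{2p}+\tfrac14\,64^p.\tag{8}$$
Thus $\mathbf E_\nu W_{Q^*,g}\le64^p/4$ for all $g$. So $Q^*$ satisfies (7), and hence the returned $f$ does too.

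Take $g=f-Q^*$. Since $gh_g/\beta\ge c_g^{2p}$, inequalities (7) and (8) give
$$\tfrac12\mathbf E_\nu c_g^{2p}-\tfrac14\,64^p\ \le\ \mathbf E_\nu W_{f,g}\ \le\ \tfrac14\,64^p+2 .$$
So $\mathbf E_\nu c_g^{2p}\le64^p+4$ for all $\nu\in\mathcal L$. Therefore $g\in\mathcal G_{\mathcal L}$, and $|g|\le\tau\beta$ on $\mathcal C$.

**Proof of (C2): from samplers to points.** Suppose that $\nu_1,\dots,\nu_n$ are appended as in (C2). Fix these distributions and the stored data. For the analysis only, draw independent points $x_j\sim\nu_j$.

Since $x_j$ was uncertified, there is $g_j\in\mathcal G_{(\nu_1,\dots,\nu_{j-1})}$ with $|g_j(x_j)|>\tau\beta$. Choose $g_j$ as a function of $x_j$ alone. For $i<j$, accuracy gives
$$\mathbf E\big[c_{g_j}(x_i)^{2p}\,\big|\,x_j\big]\le64^p+6\le81^p.$$

Fix deterministic weights $w_{ij}\ge0$ with $\sum_{i<j}w_{ij}\le1$. By Markov's inequality and a union bound, each of the following events has probability at most $1/4$:

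- $c_{g_j}(x_i)=\Gamma$ for some $i<j$;
- $\sum_{i<j}w_{ij}c_{g_j}(x_i)^{2p}>4\cdot81^p$.

Call $j$ *good* if neither occurs. Some realization has at least $n/2$ good indices, and we fix it. Every good $j$ satisfies
$$\sum_{i<j}w_{ij}\,g_j(x_i)^{2p}\le4(9\beta)^{2p},\qquad|g_j(x_j)|>\tau\beta.\tag{9}$$

**Conclusion for part (c).** Take $w_{ij}=1/n$ with $n=3d_E$. For good $j$, (9) gives
$$\sum_{i<j}g_j(x_i)^2\le972\,d_E\beta^2\le(\tau\beta)^2<g_j(x_j)^2.$$
The good indices form an eluder sequence of length at least $n/2>d_E$. This is a contradiction.

**Conclusion for part (b).** Work in the $D$-dimensional Euclidean space of symmetric $p$-tensors. Let $\psi_j=\phi(x_j)^{\otimes p}$, so that $\|\psi_j\|\le1$. Put
$$\lambda=(\beta/2R)^{2p},\qquad\Lambda_1=\lambda I,\qquad\Lambda_{j+1}=\frac{D\Lambda_j+\psi_j\psi_j^\top}{D+1}.$$
Take $w_{ij}=\frac1{D+1}\big(\frac D{D+1}\big)^{j-1-i}$, the coefficient of $\psi_i\psi_i^\top$ in $\Lambda_j$.

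Write $g_j=\theta_j^\top\phi$ with $\|\theta_j\|\le2R$, and let $\Theta_j=\theta_j^{\otimes p}$. Then $\Theta_j^\top\psi_i=g_j(x_i)^p$. For good $j$, (9) gives
$$\Theta_j^\top\Lambda_j\Theta_j\le\beta^{2p}+4(9\beta)^{2p}\le5(9\beta)^{2p}.$$
By Cauchy–Schwarz,
$$\psi_j^\top\Lambda_j^{-1}\psi_j>\tfrac15(\tau^2/81)^p\ge\tfrac15\,(300\cdot2ed/p)^p\ge60D .$$

By (6), $\log\det\Lambda_j$ rises by at least $\log(61/e)>3$ at a good index. It falls by at most $1$ at any other index. The total increase is therefore at least $n$. Since $\Lambda_{n+1}\preceq I$, the total increase is also at most $D\log(1/\lambda)<n$. This is a contradiction. ∎

## B. Proof of Proposition 3.3

Fix $x$, and start $\pi$ at $s_0\sim P(\cdot|x)$. For $t<\zeta$ the state $s_t$ is certified and the action is greedy for $f$. Hence $\mathrm{gap}(s_t,a_t)\le\ell(s_t,\eta)$. From time $\zeta$ on, the policy is $\pi_0$. By (1) and $\ell\ge0$,
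$$\mathcal B^\pi(x)\le\sum_{t\ge0}\gamma^t\,\mathbf E\,\ell(s_t,\eta)+\mathbf E\big[\gamma^\zeta(v^*-v^{\pi_0})(s_\zeta)\big],$$
where the last integrand is zero when $\zeta=\infty$.

The law of each $s_t$ is a mixture of laws $P(\cdot|x')$. Assumptions 2.2 and 2.3 therefore give
$$0\le\mathcal B^\pi(x)\le\kappa H\eta^{1+q}+\Delta\,e(x),\qquad e(x)=\mathbf E[\gamma^\zeta|x]\in[0,1].$$
Since $\mathbf E_\nu e^{2p}\le\mathbf E_\nu e=\mathrm{esc}(\nu)$, Minkowski's inequality finishes the proof. ∎

## C. Proof of Proposition 4.1

**Number of operations.** Call a test of one sampler *accurate* if its error is at most $u_k/4$. By Hoeffding's inequality, $\lceil8u_k^{-2}\log(2/\delta)\rceil$ trials make it accurate with probability at least $1-\delta$.

Consider the run stopped just after its first inaccurate operation, if there is one. A sampler appended at level $k$ is supported outside the current $\mathcal C_k$. By (C2), each level receives fewer than $n$ samplers. So there are at most $Kn$ passes, each with at most $3Kn$ operations. The probability that some operation is inaccurate is at most $3K^2n^2\delta=1/20$.

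**Number of steps.** In the stopped run, a sampler at level $k$ is created only after an accurate test. It therefore repeats a trial with success probability at least $u_k/4$.

Let $t_k$ be the largest expected cost of one draw from a sampler at level $k$, with $t_{K+1}=0$. Wald's identity gives
$$t_k\le(4/u_k)(t_{k+1}+H),\qquad\text{so}\qquad t_k\le KHU.$$
An operation makes at most $nM+CU^2\log(2/\delta)$ draws. Each draw is followed by at most $\lceil H\log(H/\varepsilon)\rceil+H$ further steps in expectation. The expected length of the stopped run is thus polynomial in $K,n,M,H,U$ and $1/\varepsilon$. By Markov's inequality, the length exceeds $20$ times this bound with probability at most $1/20$. We may abort the algorithm at that point.

**Correctness.** Suppose all operations are accurate. No list changes during the last pass. We prove (4) by induction on $k$. The case $k=0$ is Assumption 2.2.

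Suppose (4) holds for $k-1$. Then (C1) gives $|f_k-Q^*|\le\tau_k\beta_{k-1}$ on $\mathcal C_k$. Raise (3) to the power $(1+q)/2$, which lies in $(1/2,1]$. Since $y_{k-1}\le1$, we obtain
$$4\kappa H\Delta^q\,\tau_k^{1+q}\,y_{k-1}^{q/2}\le1 .$$
It follows that
$$\kappa H(\tau_k\beta_{k-1})^{1+q}\le\tfrac14\Delta\,y_{k-1}^{1+q/2}=\tfrac12\beta_k .$$

Every $\nu\in\mathcal L_{k+1}$ passed its test, so $\mathrm{esc}(\nu)\le u_k$. Hence
$$\Delta\,\mathrm{esc}(\nu)^{1/(2p_{k+1})}\le\tfrac12\Delta y_k=\tfrac12\beta_k .$$
Proposition 3.3 now gives (4) for $k$. For $k=K$, it reads $\mathcal B^{\pi_K}(\bot)\le\beta_K\le\varepsilon$. ∎

## D. Proof of Theorem 4.2

We first bound $U$. For $k\ge1$ we have $y_k\le2^{-k}$, so $4/u_k\le y_k^{-6p_{k+1}}$. Thus
$$\log U\le6\sum_{k=1}^Kp_{k+1}\log(1/y_k).\tag{10}$$
The numbers $\log(1/y_k)$ grow by a factor of at least $1+q/2$ at each step. Also $y_{K-1}>\varepsilon$, so $y_K\ge\varepsilon^2/2$. Therefore
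$$\sum_{k=1}^K\log(1/y_k)\le(1+2/q)\log(2/\varepsilon^2).\tag{11}$$
All tolerances $\beta_0,\dots,\beta_{K-1}$ lie in $(\varepsilon,1]$.

**Parts (a) and (c).** Use the Critic from the corresponding part of Proposition 3.2 at every level. Condition (3) holds if $\chi d\le1/2704$ in part (a), and if $\chi d_E\le2^{-14}$ in part (c). Since every $p_k$ equals $1$, (10) and (11) give $U\le(2/\varepsilon)^C$. Proposition 4.1 gives the sample bounds.

In part (a), each step maximizes one linear form and one quadratic form in $\phi(s,\cdot)$ over $\mathcal A$. Each fit approximately minimizes a convex quadratic over a ball. This gives the running time.

**Part (b).** Let $C_0=16\cdot400^2$ and assume $\chi\le1/C_0$. At level $k$, use Proposition 3.2(b) with
$$p_k=\big\lceil C_0\,\chi d\,y_{k-1}^{q/2}\big\rceil\in\{1,\dots,d\}.$$
Then (3) holds. Since $\log(1/y)\le(4/q)y^{-q/4}$,
$$\sum_{k\ge1}y_k^{q/2}\log(1/y_k)\le\frac4q\sum_{k\ge1}2^{-kq/4}\le C .$$
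With (10) and (11), this gives $U\le(2/\varepsilon)^Ce^{C\chi d}$.

The capacity and batch size at level $k$ are polynomial in $dHR/\varepsilon$ and in $(162ed/p_k)^{p_k}$. The function $p\mapsto(162ed/p)^p$ increases on $[1,d]$, so the worst level is $k=1$. If $p_1=1$, this quantity is $162ed$. Otherwise $C_0\chi d\le p_1\le2C_0\chi d$, and it is at most $(1/\chi)^{2C_0\chi d}$.

Proposition 4.1 now bounds the number of steps by $(dHR/\varepsilon)^C(1/\chi)^{C\chi d}$. Here $\chi d=d_{\rm w}$ and $1/\chi=d/d_{\rm w}$. ∎

## E. Proof of Theorem 4.3

**Parameters.** Put
$$\alpha=\big(2^{-16}\min\{1,\kappa H\Delta^q\}\big)^{1/(1+q)},\qquad\xi=\frac{\Delta}{17\alpha},\qquad\sigma=\frac{16\alpha}{\gamma H},\qquad G=\gamma\sigma\xi=\frac{16\alpha\xi}{H}.$$
Then $\alpha\le1/32$, $\alpha^2d\ge2^{-32}d_{\rm w}$ and $\sigma\le1/2$. Also $\alpha^{1+q}\ge\Delta\cdot\Delta^q$, so $\xi\le1/17$.

Write $b=1-\gamma+\gamma\sigma=(1+16\alpha)/H$. Then
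$$\alpha\xi b\le3G/32.\tag{12}$$

**Nearly orthogonal vectors.** There are unit vectors $z_1,\dots,z_J\in\mathbb R^{d-1}$ with $|z_i^\top z_j|\le\alpha$ for $i\ne j$ and
$$J\ge\max\big\{\lfloor e^{\alpha^2d/8}\rfloor,\ d^{\,\alpha\sqrt d/12}\big\}.\tag{13}$$

For the first bound, take normalized random sign vectors. A given pair violates the condition with probability at most $2e^{-\alpha^2(d-1)/2}\le2e^{-\alpha^2d/4}$, and a union bound applies.

For the second bound we use the standard polynomial design (see DeVore, 2007). By Bertrand's postulate there is a prime $m$ with $\sqrt{d-1}/2<m\le\sqrt{d-1}$. Take the normalized indicator vectors of the graphs in $\mathbb F_m^2$ of all polynomials of degree at most $\lfloor\alpha m\rfloor$. Each graph has $m$ points, and two graphs share at most $\alpha m$ points. There are at least $m^{\alpha m}$ of them. For $d\ge20$ we have $m\ge\max\{d^{1/4},\sqrt d/3\}$, which gives (13).

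**The instances.** Let $\mathcal S=[J]$ and $\mathcal A=[J]\times\{\text{slow},\text{fast}\}$, and start in state $1$. In state $i$, the actions behave as follows.

- The action $(a,\text{slow})$ moves to $a$ with probability $\sigma$ and otherwise stays at $i$. Its base reward is $\bar r=\xi b\,z_i^\top z_a$ if $a\ne i$, and $\bar r=0$ if $a=i$.
- The action $(a,\text{fast})$ moves to $a$ with probability one. Its base reward is $\bar r=-1/2$.

For $j\in[J]$, define $V_j(i)=\xi(16\alpha+z_i^\top z_j)$. Then
$$15\alpha\xi\le V_j(i)\le17\alpha\xi\quad(i\ne j),\qquad \xi\le V_j(j)<\tfrac14 .$$
The MDP $\mathcal M_j$ has the deterministic rewards
$$r_j(x)=\bar r(x)+\gamma(1-\gamma)V_j(j)\,P(j|x)\in[-1,1].$$

The warm start is $\pi_0(i)=(i,\text{slow})$, which never moves. The features and parameters are
$$\phi(x)=\tfrac1{\sqrt2}\big(\bar r(x)+16\gamma\alpha\xi,\ \gamma\,\mathbf E[z_{s'}|x]\big),\qquad\omega_j=\sqrt2\,(1,\ \xi z_j).$$
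They satisfy $\|\phi\|\le1$ and $\|\omega_j\|\le2\le R$. Set
$$Q_j(x)=\omega_j^\top\phi(x)=\bar r(x)+\gamma\,\mathbf E[V_j(s')|x].$$

**Step 1. Realizability and gaps.** For $i\ne j$ and $a\ne i$, direct substitution gives
$$V_j(i)-Q_j(i,(a,\text{slow}))=G(1-z_a^\top z_j)+\xi b\,z_i^\top(z_j-z_a).$$
This is zero if $a=j$. Otherwise (12) shows that it is at least $\frac{31}{32}G-\frac6{32}G>\frac34G$. For $i\ne j$ and $a=i$,
$$V_j(i)-Q_j(i,(i,\text{slow}))=(1-\gamma)V_j(i)\ge\tfrac{15}{16}G .$$

In state $j$ we have $Q_j(j,(j,\text{slow}))=\gamma V_j(j)$. For $a\ne j$,
$$\gamma V_j(j)-Q_j(j,(a,\text{slow}))=G(1-z_a^\top z_j)-\xi b\,z_j^\top z_a\ge\tfrac78G .$$
Every fast action, in every state, has $Q_j\le-1/4$.

Consequently
$$\max Q_j(i,\cdot)=V_j(i)-(1-\gamma)V_j(j)\,\mathbf 1\{i=j\}.$$
By the definition of $r_j$, this gives $Q_j(x)=r_j(x)+\gamma\mathbf E[\max Q_j(s',\cdot)|x]$. So $Q_j$ is the optimal $Q$-function of $\mathcal M_j$, and Assumption 2.1 holds.

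In every state, $(j,\text{slow})$ is the unique optimal action. Every other action has gap at least $3G/4$, and fast actions have gap at least $1/4$.

**Step 2. The warm start.** The policy $\pi_0$ is optimal from state $j$. From $i\ne j$ it earns zero, while $v^*(i)=V_j(i)\le17\alpha\xi=\Delta$. So Assumption 2.2 holds.

**Step 3. The Newton remainder.** Fix a state $i$, and write $\phi_a^{\rm s}$ and $\phi_a^{\rm f}$ for the features of its slow and fast actions. Comparing coordinates gives
$$\phi_a^{\rm s}-\phi_i^{\rm s}=\sigma(\phi_a^{\rm f}-\phi_i^{\rm f})+2\,\bar r(i,(a,\text{slow}))\,(\phi_i^{\rm s}-\phi_i^{\rm f}).$$
Let $g$ be linear in the features, with $|g(i,\cdot)|\le\eta$. By this identity, (12) and $G\le\sigma$, the value of $g$ at any slow action is within $(2\sigma+3G/8)\eta\le3\sigma\eta$ of its value at $(i,\text{slow})$. So its values at two slow actions differ by at most $6\sigma\eta$.

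Consider a suboptimal action that is greedy for $Q_j+g$, and apply (2).

- If it is fast, then $1/4\le\mathrm{gap}\le2\eta$. Hence $\mathrm{gap}\le2\eta(8\eta)^q\le16\eta^{1+q}\le\kappa\eta^{1+q}$.
- If it is slow, then $3G/4\le\mathrm{gap}\le6\sigma\eta$, which forces $\eta\ge\xi/16$. Hence $\mathrm{gap}\le6\sigma\eta(16\eta/\xi)^q\le96\,\sigma\xi^{-q}\eta^{1+q}$.

Since $\sigma\le32\alpha/H$ and $\xi^{-q}\le17\alpha^q\Delta^{-q}$,
$$96\,\sigma\xi^{-q}\le\frac{2^{16}\alpha^{1+q}}{H\Delta^q}\le\kappa .$$
Thus $\ell(i,\eta)\le\kappa\eta^{1+q}$ in every state, and Assumption 2.3 holds.

**Step 4. Counting.** The transitions do not depend on $j$, so a policy $\hat\pi$ has the same trajectory law in every $\mathcal M_j$. Put
$$o_j=(1-\gamma)\,\mathbf E_{\hat\pi}\sum_{t\ge0}\gamma^t\,\mathbf 1\{a_t=(j,\text{slow})\},\qquad\text{so that}\quad\sum_jo_j\le1.$$
By (1) and Step 1, the gap of $\hat\pi$ in $\mathcal M_j$ is at least
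$$\tfrac34GH(1-o_j)=\tfrac{12}{17}\Delta(1-o_j).$$
If $\hat\pi$ is $\Delta/2$-optimal in $\mathcal M_j$, then $o_j\ge7/24$. A single policy can therefore be $\varepsilon$-optimal for at most three indices $j$.

Take a learner that makes at most $N$ queries, and run it on the reference MDP with rewards $\bar r$. Say that a query $x$ *touches* $j$ if $P(j|x)>0$. Each query touches at most two indices.

Couple this run with the run on $\mathcal M_j$ by using the same randomness. If the reference run never touches $j$, the two runs coincide and return the same policy. So for each outcome of the randomness, the learner succeeds for at most $2N+3$ indices.

Success with probability at least $1/2$ on every instance requires $2N+3\ge J/2$. Together with (13), this proves the theorem with $c=2^{-35}$. ∎

*Remark (exact policy iteration).* We verify the claim made in Section 4.2. For $i\ne j$,
$$Q^{\pi_0}(i,(a,\text{slow}))=\bar r(i,(a,\text{slow}))+\gamma\sigma V_j(j)\,\mathbf 1\{a=j\}.$$
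The first term has absolute value at most $3G/32$, and the second is at least $G$ when $a=j$. Fast actions have $Q^{\pi_0}\le Q^*\le-1/4$. In state $j$ we have $Q^{\pi_0}\le Q^*$, with equality at the optimal action. So the greedy policy for $Q^{\pi_0}$ is optimal.
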